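# Unsupervised Domain Adaptation Under Shifting Hidden Confounders: A Complete Criterion for Generic Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which variables of a structural causal model have a test distribution that is fixed by the unlabelled covariates when every noise law may change, including those of the hidden confounders and the response. The graph is acyclic with scalar nodes, and the mechanisms are smooth and shared by all environments. The noises are independent and compactly supported, with Hölder continuous distribution functions. Call a variable *visible* if it is an ancestor of the covariates and does not lie behind a *bottleneck*, a node through which its entire ancestry must act on them. For a residual set of mechanisms, the covariate law determines the joint law of all visible variables, simultaneously for all such interventions. For any other variable, an open set of mechanisms leaves even its marginal law undetermined. Thus two covariates generically suffice against any number of confounders that they share, whereas one does not. When the criterion covers the response, the test law is consistently estimable over compact classes of interventions. This needs either known mechanisms or a growing number of labelled environments drawn like the test one.

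**Keywords:** Causal inference; Hidden confounding; Domain adaptation; Generic identifiability; Kotlarski's lemma.

## 1. Introduction

A predictor moved to a new population usually sees covariates long before it sees outcomes. Under hidden confounding the regression function changes between populations, so one would like to know how much of that change the covariates reveal. García Meixide and Ríos Insua (2024) give a positive answer with Generative Invariance (GI). In a linear Gaussian model, they assume that the covariance $K_*$ between covariates and response noise is invariant, as is the law of that noise. The test covariate law then determines the joint test law. They leave open nonlinear models and interventions on the latent variables, and for the latter they suggest seeking error bounds.

Most existing approaches restrict where a shift can occur. One line holds the law of the hidden variables fixed (Rothenhäusler et al., 2019; Christiansen et al., 2022; Zhang et al., 2026), or settles for worst-case guarantees (Rothenhäusler et al., 2021). A second lets the latent law move, keeps the conditional laws given the latent variable fixed, and places completeness or rank conditions on proxies (Alabdulmohsin et al., 2023; Tsai et al., 2024; Rahiminasab et al., 2026). A third lets the laws of independent sources move under a fixed mechanism, but requires the mechanism to be invertible (Teshima et al., 2020; Kong et al., 2022).

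We adopt the invariance assumption of Teshima et al. and drop invertibility. There may be arbitrarily many more noises than covariates, and all their laws may change together. The closest mathematical results are linear. Kotlarski (1967) recovers three independent laws from two sums, and Rao (1971) recovers up to $p(p+1)/2$ laws from $p$ suitable linear forms. Both results hold up to location and assume nonvanishing characteristic functions. Hu and Schennach (2008) treat unknown nonlinear mechanisms, using three measurements and injectivity conditions. Our question is whether a fixed mechanism can turn two different collections of noise laws into the same covariate law.

Our contributions, under the assumptions of Section 2, are as follows.

- We give a necessary and sufficient graphical criterion for the test law of a variable to be generically determined by the covariate law (Theorem 3.1). It applies to every acyclic graph, with hidden variables at any depth.
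- A single residual set of mechanisms serves all pairs of environments. No completeness, invertibility or overlap is assumed.
- We obtain a generic nonlinear Kotlarski theorem, in which two measurements determine the laws of any number of independent sources (Corollary 3.3).
- We justify, for generic mechanisms satisfying the criterion, the premise of marginal transfer learning that the covariate law determines the joint law (Blanchard et al., 2021). This gives consistent adaptation from many environments drawn like the test one, without knowledge of the graph or mechanisms (Theorem 5.1).

Genericity is meant in Baire's sense, as in Takens (1981). We do not claim that the mechanisms of permanently hidden variables are identified, and we give no convergence rates.

### 1.1 Structure of the paper

Section 2 sets up the model, and Section 3 states the criterion. Section 4 defines two estimators, whose consistency is proved in Section 5. Section 6 gives examples. The main theorem is proved in Appendices A to C.

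## 2. Notation and setup

Let $G$ be a finite directed acyclic graph. Each node $v$ carries a real variable $V_v$ and a real noise $\varepsilon_v$, with

$$
V_v\leftarrow \varepsilon_v\quad\text{if $v$ is a root},\qquad V_v\leftarrow g_v(V_{\mathrm{pa}(v)},\varepsilon_v)\quad\text{otherwise}. \tag{1}
$$

The covariates are $X=V_O$, for a set $O$ of $p$ nodes. The response $Y$ sits at a node outside $O$, and the remaining nodes are hidden. We observe $(X,Y)$ in training environments $z=1,\dots,Z$, and only $X$ in the test environment $z=0$.

Call a law $\lambda$ on $\mathbb R$ *regular* if, for some integer $\ell\ge1$,

$$
\lambda([-\ell,\ell])=1\quad\text{and}\quad \lambda(I)\le \ell\,|I|^{1/\ell}\ \text{ for every interval } I. \tag{2}
$$

Every compactly supported density in $L^q$ with $q>1$ qualifies. We assume:

**(A1)** The mechanism $g=(g_v)$ is the same in all environments.

**(A2)** In each environment the noises are independent, with regular laws $\mu=(\mu_v)$.

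Let $\mathcal P_\ell$ be the weakly compact set of tuples satisfying (2), and let $\mathcal P=\bigcup_\ell\mathcal P_\ell$. We write $\mathbb P^\mu_X$ and $\mathbb P^\mu_{XY}$ for the induced laws, and $\mathsf W$ for the 1-Wasserstein distance.

Mechanisms range over $\mathcal F=\prod_v\mathcal F_v$. Each $\mathcal F_v$ is a Fréchet space of smooth functions on $\mathbb R^{|\mathrm{pa}(v)|+1}$ that contains the polynomials as a dense subspace. Convergence in $\mathcal F_v$ must imply locally uniform convergence of all derivatives. Examples are $C^\infty$ and the real entire functions, with their usual topologies. A set is *residual* if it contains a countable intersection of dense open sets. By Baire's theorem, such a set is dense.

All paths are directed and may have length zero. The ancestor set $\mathrm{an}(A)$ includes $A$.

**Definition 2.1.** A non-root node $c\in\mathrm{an}(A)$ is a *bottleneck for $A$* if every path from $\mathrm{an}(c)$ to $A$ contains $c$. A node is *visible* if it belongs to $\mathrm{an}(O)$ and is not a proper ancestor of a bottleneck for $O$.

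Covariates are always visible. Unless another set is named, bottlenecks are taken for $O$.

## 3. Population identifiability

**Theorem 3.1 (Visibility criterion).** Assume (A1) and (A2).

(i) There is a residual set $\mathcal F_*\subset\mathcal F$ with the following property. If $g\in\mathcal F_*$ and $\mu,\mu'\in\mathcal P$ satisfy $\mathbb P^\mu_X=\mathbb P^{\mu'}_X$, then the visible variables have the same joint law under $\mu$ and $\mu'$. If there is no bottleneck, then moreover $\mu_v=\mu'_v$ for all $v\in\mathrm{an}(O)$.

(ii) Let $u$ be a node that is not visible. For every $g$ in some nonempty open subset of $\mathcal F$, there are $\mu,\mu'\in\mathcal P$, differing only at $u$, that give the same law of $X$ and different laws of $V_u$.

Hence, when all noises may shift, the law of $X$ generically determines that of $(X,Y)$ if and only if $Y$ is visible. A response with no observed descendant is covered as well, provided that its parents are visible and its own noise is stable.

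**Corollary 3.2.** Let $g\in\mathcal F_*$, and suppose that one of the following holds.

(a) $Y$ is visible, and $\mathcal M=\mathcal P$.

(b) $Y$ is not an ancestor of $O$, its parents are visible, and $\mathcal M$ consists of the tuples in $\mathcal P$ with a prescribed law of $\varepsilon_Y$.

Then $\mathbb P^\mu_X$ determines $\mathbb P^\mu_{XY}$ on $\mathcal M$.

*Proof.* Case (a) is part of the theorem. In case (b), $Y$ is a fixed function of visible variables and of $\varepsilon_Y$, which is independent of them. ∎

The proof of (i) starts from a count. For a polynomial mechanism, about $L^2/2$ joint moments of two covariates depend on only $O(L)$ noise moments. Counts of this kind go back to Hilbert's thirteenth problem. On their own they cannot exclude coincidences, which do occur for linear mechanisms.

The main step shows that, at every coincidence of a certain kind, perturbing the mechanism moves the moments in a superlinear number of directions. The noise laws cannot compensate for all of them. As a result, the covariate law generically determines the effect of setting a suitable root to any value. That root then acts as an experiment on its descendants and reveals all their inputs, and the argument repeats further up the graph.

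### 3.1 One-dimensional feature ($p=1$)

Let $X\leftarrow g(H,\varepsilon_X)$ and $Y\leftarrow\beta_*X+H+\varepsilon_Y$, where $H$ is a hidden root. Here $X$ is a bottleneck, so $H$ is not visible. By Theorem 3.1(ii), an open set of $g$ admits two environments that share the law of $X$ and differ only in the law of $H$.

Their laws of $Y-\beta_*X=H+\varepsilon_Y$ differ, because the characteristic function of $\varepsilon_Y$ has isolated zeros. No method can recover the test law in both environments, even with $g$ and $\beta_*$ known.

### 3.2 Multivariate features ($p>1$)

**Corollary 3.3 (Nonlinear Kotlarski theorem).** Let $k\ge1$ and

$$
X^1\leftarrow g_1(H_1,\dots,H_k,\varepsilon_1),\qquad X^2\leftarrow g_2(H_1,\dots,H_k,\varepsilon_2).
$$

For a residual set of $(g_1,g_2)$, the law of $(X^1,X^2)$ determines the laws of all $k+2$ independent sources among regular laws.

Indeed, this graph has no bottleneck. Any response generated from $X$, the confounders and an invariant noise therefore has an identified test law.

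Nonlinearity is essential. Take $X^j=H+\varepsilon_j$ and $Y=\beta_*^TX+H+\varepsilon_Y$. Adding a constant to $H$ and subtracting it from each $\varepsilon_j$ changes $Y$ and leaves $X$ untouched, however large $p$ is.

**Remark 3.4.** In Theorem 3.1(i), a root outside $O$ with a single child may have any compactly supported law, including a point mass (see the end of Appendix B). Such a root represents an unknown, environment-specific coefficient of its child's mechanism. Generic parametric changes of the mechanisms are thus covered too.

**Remark 3.5.** Fix $\ell$ and $\eta>0$. Consider the mechanisms for which equal covariate laws on $\mathcal P_\ell$ force the visible laws to be at distance less than $\eta$. This set is open by compactness, and dense by Theorem 3.1. Identification to any fixed accuracy therefore holds on a dense open set.

## 4. Empirical adaptation

Assume the setting of Corollary 3.2. Suppose that all environments $\mu^0,\dots,\mu^Z$ lie in the compact set $\mathcal M_\ell=\mathcal M\cap\mathcal P_\ell$. Each supplies $N$ independent observations, with empirical law $\widehat{\mathbb P}^z$.

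When $g$ is known, choose

$$
\hat\mu\in\arg\min_{\mu\in\mathcal M_\ell}\mathsf W(\mathbb P^\mu_X,\widehat{\mathbb P}^0_X), \tag{3}
$$

and generate labelled data by running (1) with noise laws $\hat\mu$. This is the counterpart of the GI generator. The test environment need not resemble any source.

One training study can supply $g$ if it records the variables that are missing at test time.

**Proposition 4.1.** In the setting of Corollary 3.2, let $G$ be known. Suppose that a source in $\mathcal M$ records every node and has noises uniform on $[0,1]$. Suppose also that $g_v(x,\cdot)$ is strictly increasing on $[0,1]$ for every $x$ in the source support of $V_{\mathrm{pa}(v)}$. For test noises supported in $[0,1]$, the source law and the test covariate law determine the test law of $(X,Y)$.

*Proof.* The function $g_v(x,\cdot)$ is the conditional quantile function of $V_v$ given $V_{\mathrm{pa}(v)}=x$. By continuity, it is determined throughout the support. Noises in $[0,1]$ use no other values of $g$, so Corollary 3.2 applies. ∎

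The monotonicity condition holds on a nonempty open subset of $\mathcal F$, so it is compatible with $g\in\mathcal F_*$.

When the confounders are never recorded, we use a rule that needs neither $G$ nor $g$:

$$
\hat z\in\arg\min_{1\le z\le Z}\mathsf W(\widehat{\mathbb P}^z_X,\widehat{\mathbb P}^0_X),\qquad\text{with output }\widehat{\mathbb P}^{\hat z}_{XY}. \tag{4}
$$

## 5. Asymptotics

Write $\mathbb P^z=\mathbb P^{\mu^z}$ and define

$$
e_0=\mathsf W(\widehat{\mathbb P}^0_X,\mathbb P^0_X),\qquad
e=e_0\vee\max_{z\ge1}\mathsf W(\widehat{\mathbb P}^z_{XY},\mathbb P^z_{XY}),\qquad
\Delta=\min_{z\ge1}\mathsf W(\mathbb P^z_X,\mathbb P^0_X).
$$

**Theorem 5.1.** In the setting of Section 4, there is a nondecreasing function $\omega$, depending on $g$ and $\mathcal M_\ell$, with $\omega(t)\to0$ as $t\downarrow0$ and

$$
\mathsf W(\mathbb P^{\hat\mu}_{XY},\mathbb P^0_{XY})\le\omega(2e_0),\qquad
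\mathsf W(\widehat{\mathbb P}^{\hat z}_{XY},\mathbb P^0_{XY})\le\omega(\Delta+4e)+e .
$$

Estimator (3) is consistent as $N\to\infty$, uniformly over $\mathcal M_\ell$. Estimator (4) is consistent if the environments $\mu^0,\mu^1,\dots$ are i.i.d. from any law on $\mathcal M_\ell$, $Z\to\infty$ and $(\log Z)/N\to0$.

*Proof.* Let $\omega(t)$ be the supremum of $\mathsf W(\mathbb P^\mu_{XY},\mathbb P^{\mu'}_{XY})$ over pairs in $\mathcal M_\ell$ with $\mathsf W(\mathbb P^\mu_X,\mathbb P^{\mu'}_X)\le t$. If $\omega(t)$ did not tend to zero, a limit of such pairs would contradict Corollary 3.2. Both bounds follow from the triangle inequality and the definitions (3) and (4).

All the laws involved live on one compact set. Apply Hoeffding's inequality to a finite net of the 1-Lipschitz functions on that set, modulo constants. This gives $e_0\to0$ in probability, uniformly over $\mathcal M_\ell$, and a union bound gives $e\to0$ when $(\log Z)/N\to0$. Finally, $\mu^0$ lies almost surely in the support of its law, so $\Delta\to0$. ∎

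The graphical condition cannot be dropped. If environments are drawn from the two constructed in Section 3.1, no procedure is consistent.

## 6. Examples

**Mixed causal and anticausal prediction.** Take $X^1\to Y\to X^2$, with any number of hidden roots pointing to all three variables. Every node is visible. Generically, the test law is determined even when the noises of both covariates, all confounders and the response change together.

**Confounding can help.** Let a hidden root $H_1$ affect $X^1$ and $Y$, and let $X^1$ and an unrelated root $X^2$ be parents of $Y$. Then $X^1$ is a bottleneck and $H_1$ is not visible. Now add a hidden root $H_2$ that affects both covariates. The bottleneck disappears, and Corollary 3.2(b) applies.

**Many proxies need not help.** If $Y\to H\to X^j$ for $j=1,\dots,p$, then $H$ is a bottleneck and $Y$ is not visible, whatever $p$ is. One observed parent of $H$ makes $Y$ visible.

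## 7. Conclusions

GI obtains the test law from unlabelled data by assuming that the confounding is invariant. For generic mechanisms and regular independent noises, a graphical condition can replace this assumption. A variable escapes identification only if it does not influence the covariates or lies behind a bottleneck.

The result has limits. It does not certify any particular mechanism, and it makes no generic claim within narrower classes such as additive noise models. Residual sets need not have probability one under a given prior. Unbounded noises, a version with probability one, and the size of the modulus $\omega$ remain open.

## Appendix A. Auxiliary results

Fix a set of nodes $A$, a root $r$ and a child $v$ of $r$ such that

$$
\text{there are vertex-disjoint paths from $r$ to $A$ and from $v$ to $A$.} \tag{5}
$$

Let $\mathcal Q_\ell$ be the compact set of tuples of laws on $[-\ell,\ell]$ whose components at $r$ and $v$ satisfy (2). A triple $(g,\mu,\mu')$ is a *collision* if $V_A$ has the same law under $\mu$ and $\mu'$. Collisions form a closed subset of $\mathcal F\times\mathcal Q_\ell^2$.

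For a polynomial $\varphi$ on $\mathbb R^A$, let $\mathcal E\varphi(h,n)$ be the expectation of $\varphi(V_A)$ under $(g,\mu)$ when $\varepsilon_r=h$ and $\varepsilon_v=n$ are held fixed. It is defined for all real $h,n$ and is jointly continuous in $(g,\mu,h,n)$. Put $T=\partial_n\mathcal E$ and $\pi=\mu_r\otimes\mu_v$. Primes denote the same objects under $\mu'$.

When $g$ is polynomial, so is $\mathcal E\varphi$. For polynomials $\psi(h,n)$, define

$$
B(\psi,\varphi)=\int\psi\,T\varphi\,d\pi-\int\psi\,T'\varphi\,d\pi' .
$$

Let $\rho_L$ be the rank of this bilinear form on polynomials of degree at most $L$. It is nondecreasing in $L$.

### A.1 A dimension count

We use two facts from Bochnak et al. (1998, Sections 2.8 and 9.3). Polynomial images and closures of semialgebraic sets are semialgebraic, with no larger dimension. A semialgebraic set whose projection has dimension at most $a$, with fibres of dimension at most $b$, has dimension at most $a+b$.

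**Lemma A.1.** Let $\mathcal K\subset\mathcal F\times\mathcal Q_\ell^2$ be a closed set of collisions, and let $g$ be polynomial. Suppose that $\rho_L/L\to\infty$ uniformly over the pairs with $(g,\mu,\mu')\in\mathcal K$. Then $g$ is not an interior point of the projection of $\mathcal K$ on $\mathcal F$.

*Proof.* Suppose that $g$ is interior. Let $F(\mu,\mu')$ list the differences between the moments of $V_A$ of order at most $L$, computed with $g$. Regard $B(\psi,\cdot)$ as a vector indexed by the same monomials.

Every variable is a fixed polynomial in the independent noises. Hence $F$ and the matrix of $B$ are polynomial functions $F_m$ and $B_m$ of a vector $m\in\mathbb R^M$ of one-dimensional moments of $\mu$ and $\mu'$. Here $M\le CL$, with $C$ depending only on $g$. The set

$$
\mathcal C=\overline{\{sF_m:\ s\in\mathbb R,\ m\in\mathbb R^M\}}
$$

is semialgebraic, of dimension at most $M+1$. Fix $L$ so that $\rho_L\ge2M+2$ for all the pairs in question.

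Let $\Psi$ be the space of polynomials $\psi(h,n)$ of degree at most $L$. For $\psi\in\Psi$, obtain $g^\tau$ from $g$ by replacing $g_v(x,n)$ with

$$
g_v\big(x,\ n+\tau\psi(x_r,n)\big).
$$

This is a valid mechanism because $r$ is a parent of $v$, and $g^\tau\to g$ as $\tau\to0$. For small $\tau>0$ there is thus a triple $(g^\tau,\mu^\tau,\mu'^\tau)\in\mathcal K$. Along a sequence $\tau\downarrow0$, these triples converge to some $(g,\mu,\mu')\in\mathcal K$.

Under $g^\tau$, the mean of $\varphi(V_A)$ is $\int\mathcal E\varphi(h,n+\tau\psi)\,d\pi$, where $\mathcal E$ is computed with $g$. The supports are uniformly bounded, so Taylor's formula and the collision property give

$$
0=F_{m^\tau}+\tau B_{m^\tau}(\psi,\cdot)+O(\tau^2).
$$

Dividing by $\tau$ and passing to the limit yields $B_m(\psi,\cdot)\in\mathcal C$. Consequently the semialgebraic set

$$
\{(m,y,\psi):\ \operatorname{rank}B_m\ge2M+2,\ \ y\in\mathcal C,\ \ B_m(\psi,\cdot)=y\}
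$$

projects onto $\Psi$. Its fibres over $(m,y)$ have dimension at most $\dim\Psi-2M-2$. Its own dimension is then at most $M+(M+1)+\dim\Psi-2M-2<\dim\Psi$, a contradiction. ∎

### A.2 Rank bounds

For polynomial $g$, view each variable as a polynomial in $(h,n)=(\varepsilon_r,\varepsilon_v)$ whose coefficients depend on the other noises. A *coordinate pair of degree $d\ge1$* consists of two polynomials $x_1,x_2$ in $V_A$ such that $x_1-h^d$ and $x_2-n^d$ have total degree less than $d$ in $(h,n)$.

**Lemma A.2.** The polynomial mechanisms that admit a coordinate pair are dense in $\mathcal F$.

*Proof.* Start from any polynomial mechanism and visit the nodes in topological order. At $v$, add $\eta n^q$ to the mechanism. At every other non-root node of the two paths in (5), add $\eta x^q$, where $x$ is the argument given by the preceding node of the path. Each time, take $q$ larger than the current degree of that variable in $(h,n)$, and then take $\eta\neq0$ as small as desired.

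The endpoints of the paths now equal $c_1h^{d_1}$ and $c_2n^{d_2}$ up to terms of lower degree, with nonzero constants $c_1,c_2$. Suitable multiples of their powers form a coordinate pair. ∎

Order the exponents in $\mathbb Z^2$ by total degree, breaking ties by the first coordinate. For $j\ge1$,

$$
T(x_1^ix_2^j)=dj\,h^{di}n^{dj-1}+\text{smaller terms}. \tag{6}
$$

In the next two lemmas, $g$ is polynomial and admits a coordinate pair. The constants $C$ do not depend on $\mu$, $\mu'$ or $J$.

**Lemma A.3.** Fix a monomial $\chi$ in $V_A$. Then $\rho_L/L\to\infty$ uniformly over the pairs in $\mathcal Q_\ell$ with $\mathcal E\chi\ne\mathcal E'\chi$.

*Proof.* For large $q$, both $(x_1^q,x_2^q)$ and $(x_1^q+\chi,x_2^q)$ are coordinate pairs. The operators $\mathcal E$ and $\mathcal E'$ differ on the first member of at least one of them. After renaming, we may assume that $\mathcal Ex_1\neq\mathcal E'x_1$.

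*Step 1: the leading discrepancy.* Write $x_1=h^d(1+u_1)$ and $x_2=n^d(1+u_2)$. Here $u_1,u_2$ are Laurent polynomials in $(h,n)$ whose terms have total degree at most $-1$. The binomial theorem gives

$$
(\mathcal E-\mathcal E')(x_1^ix_2^j)=h^{di}n^{dj}\sum_{\gamma\in\mathbb Z^2}P_\gamma(i,j)\,h^{\gamma_1}n^{\gamma_2},
$$

where $P_\gamma$ is a linear combination of the polynomials $\binom ia\binom jb$ with $1\le a+b\le-\gamma_1-\gamma_2$. In particular $P_\gamma(0,0)=0$. Only finitely many $P_\gamma$ are nonzero in each total degree.

Since $\mathcal Ex_1\ne\mathcal E'x_1$, we have $P_\gamma(1,0)\neq0$ for some $\gamma$ with $\gamma_1+\gamma_2\ge-d$. From now on, let $\gamma$ be the largest exponent for which $P=P_\gamma$ is not the zero polynomial. Then $1\le\deg P\le d$, and

$$
(T-T')(x_1^ix_2^j)=(dj+\gamma_2)P(i,j)\,h^{di+\gamma_1}n^{dj+\gamma_2-1}+\text{smaller terms}. \tag{7}
$$

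*Step 2: positivity.* Let $\mathcal W$ be the span of $x_1^ix_2^j$ for $1\le i,j\le J$. By (6), it has dimension $J^2$. Let $\mathcal N$ consist of the $\varphi\in\mathcal W$ such that $B(\psi,\varphi)=0$ whenever $\deg\psi\le6dJ$. For $\varphi_0,\varphi\in\mathcal N$, set

$$
Q=T\varphi_0\,T'\varphi-T\varphi\,T'\varphi_0 .
$$

Each factor has degree at most $2dJ$. The integrals against $\pi'$ cancel in the identity

$$
0=B(Q\,T'\varphi,\varphi_0)-B(Q\,T'\varphi_0,\varphi)=\int Q^2\,d\pi .
$$

The support of $\pi$ is a product of two infinite sets, so $Q$ is the zero polynomial. Equivalently,

$$
T\varphi_0\cdot(T-T')\varphi=T\varphi\cdot(T-T')\varphi_0 . \tag{8}
$$

*Step 3: counting.* The *leading index* of a nonzero $\varphi\in\mathcal W$ is the largest $(i,j)$ that occurs in it. By Gaussian elimination, $\dim\mathcal N$ is the number of leading indices attained in $\mathcal N$.

If $\mathcal N\neq\{0\}$, fix a nonzero $\varphi_0\in\mathcal N$. Compare the coefficients of the largest possible monomial in (8), using (6) and (7). Every leading index attained in $\mathcal N$ then satisfies

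$$
(dj+\gamma_2)P(i,j)=cj,
$$

for a constant $c$ determined by $\varphi_0$. The left side has degree between $2$ and $d+1$, so this polynomial equation is nontrivial. It has at most $(d+1)J$ solutions in $\{1,\dots,J\}^2$. Hence $\rho_{CJ}\ge J^2-(d+1)J$. ∎

**Lemma A.4.** We have $\rho_L/L\to\infty$ uniformly over the pairs in $\mathcal Q_\ell$ with

$$
\mathcal E=\mathcal E'\quad\text{and}\quad\max\{\mathsf W(\mu_r,\mu_r'),\mathsf W(\mu_v,\mu_v')\}\ge1/\ell. \tag{9}
$$

*Proof.* Consider the form $S(\psi_1,\psi_2)=\int\psi_1\psi_2\,d(\pi-\pi')$.

*Step 1: the rank of $S$.* Suppose that $\mathsf W(\mu_r,\mu'_r)\ge1/\ell$; the other case is symmetric in this step. On polynomials of degree less than $J$ in each variable, $S$ has matrix $\Gamma_r\otimes\Gamma_v-\Gamma'_r\otimes\Gamma'_v$. The factors are the positive definite $J\times J$ moment matrices of the four laws.

Diagonalize $\Gamma_v$ and $\Gamma_v'$ simultaneously by congruence. This splits $S$ into $J$ blocks. Each is a positive multiple of the moment matrix of a measure

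$$
\nu=s\mu_r-(1-s)\mu_r',\qquad 0\le s\le1 .
$$

As $s$ and the pair vary, these $\nu$ lie in a weakly compact set of nonzero atomless signed measures.

The infinite moment matrix of such a $\nu$ has infinite rank. Otherwise some nonzero polynomial $f$ would make all moments of $f\nu$ vanish. Then $f\nu=0$, and $\nu$ would be finitely supported. The truncated rank is lower semicontinuous in $\nu$ and nondecreasing in $J$. By compactness, its minimum $R_J$ tends to infinity. Thus $S$ has rank at least $JR_J$ on the space $\mathcal U$ of polynomials of total degree at most $2J$.

*Step 2: transfer to $B$.* Consider the polynomials

$$
h^an^b\,T(x_1^ix_2^j),\qquad 0\le a,b<d,\quad i\ge0,\quad j\ge1 .
$$

By (6), their leading monomials are distinct and exhaust the monomials whose degree in $n$ is at least $d-1$. Those lying in $\mathcal U$ therefore span a subspace of codimension at most $d(2J+1)$. Since $T=T'$, we have $S(\psi,h^an^bT\varphi)=B(h^an^b\psi,\varphi)$. It follows that

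$$
JR_J\le d^2\rho_{CJ}+d(2J+1).\qquad∎
$$

**Proposition A.5.** For a residual set of $g$, every collision with $\mu,\mu'\in\bigcup_\ell\mathcal Q_\ell$ satisfies $\mathcal E=\mathcal E'$ and $\pi=\pi'$.

*Proof.* The collisions that violate the conclusion are covered by countably many closed sets of collisions in the spaces $\mathcal F\times\mathcal Q_\ell^2$. Sets of the first kind impose $|(\mathcal E-\mathcal E')\chi(h,n)|\ge1/\ell$, for a monomial $\chi$ and a rational point $(h,n)$. Sets of the second kind impose (9).

Their projections on $\mathcal F$ are closed, because $\mathcal Q_\ell$ is compact. By Lemmas A.1, A.3 and A.4, no mechanism from the dense set of Lemma A.2 is interior to any projection. All the projections are therefore nowhere dense. ∎

### A.3 A root as an experiment

Let $D$ consist of $r$ and its descendants in $\mathrm{an}(A)$, and put

$$
A'=(A\cup\mathrm{pa}(D))\setminus D,\qquad \xi=\big(V_{A'},(\varepsilon_u)_{u\in D\setminus\{r\}}\big). \tag{10}
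$$

The vector $\xi$ does not depend on $\varepsilon_r$, and $V_A=F_0(\varepsilon_r,\xi)$ for a function $F_0$ determined by $g$. The next result is a generic completeness statement, in the spirit of Andrews (2017), for a whole network.

**Proposition A.6.** For a residual set of $g$ and every cube $\Omega$, the functions $\xi\mapsto\varphi(F_0(h,\xi))$, with $\varphi$ polynomial and $h\in\mathbb R$, span a dense subspace of $C(\Omega)$.

*Proof.* It suffices to treat one cube from a countable exhausting family. List $D$ in topological order as $a_0=r,a_1,\dots,a_k$. Let $F_j(t,\xi)$ be the value of $V_A$ when $V_{a_0},\dots,V_{a_j}$ are set to $t\in\mathbb R^{j+1}$. Let $\xi^j$ collect the coordinates of $\xi$ that are arguments of $g_{a_1},\dots,g_{a_j}$. Define $\mathcal H_j$ as the closed span in $C(\Omega)$ of

$$
\chi(\xi^j)\,\varphi(F_j(t,\xi)),\qquad \chi,\varphi\text{ monomials},\quad t\text{ rational}.
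$$

Every coordinate of $\xi$ occurs in $\xi^k$ or in $F_k$, so $\mathcal H_k=C(\Omega)$. We show that $\mathcal H_j\subset\mathcal H_{j-1}$ on a residual set, for each $j\ge1$.

A generator of $\mathcal H_j$ has the form

$$
f=\chi(\xi^{j-1})\,m(\xi)\,\varphi(F_j(t^*,s,\xi)),
$$

where $m$ is a monomial in those coordinates of $\xi$ that are arguments of $g_{a_j}$. For $\delta>0$, the set of $g$ with $\operatorname{dist}(f,\mathcal H_{j-1})<\delta$ is open, since generators depend continuously on $g$. There are countably many generators, so it remains to prove that this set is dense.

Start from a polynomial mechanism. As in Lemma A.2, add small high powers along a path from $a_j$ to $A$. One coordinate of $F_j$ then becomes a nonconstant polynomial in the value of $a_j$, with constant leading coefficient. For large $s'$, the compact sets $F_j(t^*,s,\Omega)$ and $F_j(t^*,s',\Omega)$ are disjoint. By the Weierstrass theorem, there is a polynomial $\varphi_1$ for which

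$$
f_1=\chi\,m\,\big[\varphi_1(F_j(t^*,s,\cdot))-\varphi_1(F_j(t^*,s',\cdot))\big]
$$

satisfies $\|f-f_1\|_\infty<\delta$. Neither $f$ nor $f_1$ depends on $g_{a_j}$, which we now perturb. Define the polynomial

$$
\Pi(t,u,\xi)=\varphi_1\Big(F_j\big(t,\ (1+u_1)g_{a_j}(t,\xi)+u_2+u_3m(\xi),\ \xi\big)\Big).
$$

Choose a parent $a_i$ of $a_j$ in $D$, an integer $w>\deg\Pi$, and a small $\eta\ne0$. Replace $g_{a_j}$ by

$$
(1+\eta t_i^{w})\,g_{a_j}+\eta t_i^{w^2}+\eta t_i^{w^3}m,
$$

where $t_i$ is the argument given by $a_i$. For the new mechanism,

$$
\varphi_1(F_{j-1}(t,\xi))=\Pi\big(t,\eta t_i^w,\eta t_i^{w^2},\eta t_i^{w^3},\xi\big).
$$

This is Kronecker's substitution. Base-$w$ expansions are unique, so distinct monomials of $\Pi$ in $(t,u)$ become distinct monomials in $t$. Hence $\chi$ times any coefficient of $\Pi$, as a polynomial in $(t,u)$, belongs to $\mathcal H_{j-1}$. So does their linear combination

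$$
\chi\int_{s'}^{s}\partial_{u_3}\Pi(t^*,-1,u_2,0,\xi)\,du_2=f_1.\qquad∎
$$

## Appendix B. Proof of Theorem 3.1(i)

Discard all nodes outside $\mathrm{an}(O)$.

**Step 1: generically, every variable has a regular law.** Fix a non-root $v$ and a closed cube. Consider the $g_v$ such that, at each point of the cube, some derivative $\partial_n^jg_v$ with $j\ge1$ is nonzero. This set is open by compactness. It is dense because one can add $\eta n^q$, with $q$ large, to any polynomial.

For such $g_v$, cover the cube by finitely many boxes, on each of which $|\partial_n^jg_v|\ge\delta$ for some $j$ and $\delta>0$. Fix a box, a parent value $x$ and an interval $I$. By Rolle's theorem, the set $\{n:g_v(x,n)\in I\}$ meets the box in at most $j$ intervals. A $j$-th finite difference shows that the length $\lambda$ of each satisfies $\delta(\lambda/j)^j\le2^j|I|$.

The noise $\varepsilon_v$ is regular and independent of the parents, so $V_v$ is regular whenever its arguments stay in the cube. Intersect over all nodes and an exhausting sequence of cubes.

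**Step 2: removal of bottlenecks.** Let $c$ be a bottleneck. Its proper ancestors lie outside $O$ and have all their children in $\mathrm{an}(c)$. Delete them, and regard $c$ as a root with noise $V_c$. By Step 1, the smaller model satisfies (A2). The remaining variables and mechanisms are unchanged.

Paths leave the deleted set only through $c$, so a bottleneck of the new graph is also one of the old graph. Repeating the operation therefore deletes no visible node. It suffices to prove the following claim.

**Cla im.** If there is no bottleneck for $A$, then for a residual set of $g$ the law of $V_A$ determines $\mu_u$ for all $u\in\mathrm{an}(A)$.

We use induction on $|\mathrm{an}(A)|$ and work inside $\mathrm{an}(A)$. The empty case is trivial.

**Step 3: choice of a root.** For a root $r$, let $c(r)$ be the last node common to all paths from $r$ to $A$. Choose $r$ so that $c=c(r)$ is earliest in a fixed topological order.

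Let $r'$ be any root in $\mathrm{an}(c)$. The node $c(r')$ is not earlier than $c$, and it lies on every path from $r'$ through $c$ to $A$. It therefore lies on every path from $c$ to $A$, and hence on every path from $r$ to $A$. This forces $c(r')=c$.

Any path from $\mathrm{an}(c)$ to $A$ extends backwards to such a root, and so contains $c$. There is no bottleneck, so $c$ is a root and $c(r)=r$.

There are three cases.

1. The root $r$ is in $A$ and has no child. Then $\mu_r$ is observed. There is no bottleneck for $A\setminus\{r\}$, and induction completes the proof.
2. The root $r$ is in $A$ and has a child $v$. Then (5) holds, with a path of length zero from $r$.
3. The root $r$ is not in $A$. Since $c(r)=r$, no single node meets all paths from the children of $r$ to $A$. Menger's theorem gives two such paths that are vertex-disjoint. Prefixing $r$ to one of them gives (5).

**Step 4: the induction.** In the last two cases, take $g$ in the residual sets of Propositions A.5 and A.6. Suppose that $\mu$ and $\mu'$ give the same law of $V_A$. By Proposition A.5, $\mu_r=\mu'_r$, $\mu_v=\mu'_v$ and $\mathcal E=\mathcal E'$. Integrating over $n$ gives

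$$
\mathbb E_\mu\,\varphi(F_0(h,\xi))=\mathbb E_{\mu'}\,\varphi(F_0(h,\xi))\qquad\text{for all }h\text{ and }\varphi .
$$

By Proposition A.6, the two compactly supported laws of $\xi$ agree. In view of (10), $\mu_u=\mu'_u$ for all $u\in D$, and $V_{A'}$ has the same law in both environments.

Every path from $\mathrm{an}(A)\setminus D$ to $A$ meets $A'$. Hence $\mathrm{an}(A')=\mathrm{an}(A)\setminus D$, and a bottleneck for $A'$ would be a bottleneck for $A$. The induction hypothesis applies to $A'$. A finite intersection of residual sets is residual, which proves the claim and Theorem 3.1(i). ∎

For Remark 3.4, note that regularity was used only at non-roots and at the root chosen in cases 2 and 3. A root outside $O$ with a single child is never chosen in case 3. It enters the current set $A$ only when its child is removed with $D$, so it is never chosen in case 2 either.

## Appendix C. Proof of Theorem 3.1(ii)

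Suppose first that $u\notin\mathrm{an}(O)$. Let each mechanism be close to the sum of its arguments. Then $V_u$ is strictly increasing in $\varepsilon_u$ for noises in $[0,1]$. Changing $\varepsilon_u$ from uniform on $[0,\frac12]$ to uniform on $[\frac12,1]$ changes the mean of $V_u$ and does not affect $X$.

Now let $u$ be a proper ancestor of a bottleneck $c$. The noises of $\mathrm{an}(c)$ affect $X$ only through $V_c$. It suffices to find two laws for $n=\varepsilon_u$ that give the same law of $V_c$ and different laws of $V_u$.

**The open set.** Let $w\in\mathbb R^k$, with $k\ge1$, collect the other noises of $\mathrm{an}(c)$. Write $V_c=\Phi(n,w)$ and $V_u=\Theta(n,w)$. Take every mechanism to be the sum of its arguments, except that $g_c$ is the square of that sum. Then

$$
\Phi=\Big(an+\sum_ja_jw_j\Big)^2,\qquad a,a_j\ge1 .
$$

For small $\delta>0$ and $w\in[0,\delta]^k$, the following properties hold and persist on a neighbourhood in $\mathcal F$.

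- On the branch $\frac12\le\pm an\le3$, all first partial derivatives of $\Phi$ have sign $\pm$.
- On each branch, $|\Phi(n,w)-\Phi(n,0)|<1$, and the range of $\Phi(\cdot,0)$ contains $[1,4]$.
- For $|an|\le3$, the function $\Theta$ has positive derivatives in all the noises of $\mathrm{an}(u)$.

Fix $g$ in this neighbourhood. Give each $w_j$ a density that is smooth on $[0,\delta]$, positive at $0$ and zero near $\delta$.

**Equal laws of $V_c$.** On each branch, use $t=\Phi(n,0)$ as the coordinate. Write $w=s\theta$, with $\theta$ in the unit simplex, so that $dw$ is proportional to $s^{k-1}ds\,d\theta$. Changing variables from $s$ to $\Phi(n,s\theta)$ shows that, given $t$, the density of $V_c$ is

$$
\big(\pm(x-t)\big)^{k-1}\,\kappa_\pm(x,t)\,1\{\pm(x-t)>0\}. \tag{11}
$$

Here $\kappa_\pm$ is smooth, positive on the diagonal, and zero for $|x-t|\ge1$.

Put a signed density $f_+\in L^2[1,3]$ on the positive branch and $f_-\in L^2[2,4]$ on the negative one. The resulting signed density $q$ of $V_c$ is supported in $[1,4]$. Its $k$-th weak derivative is $(M+K)f$, where $K$ is an integral operator with bounded kernel and

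$$
Mf(x)=(k-1)!\,\big[\kappa_+(x,x)f_+(x)+(-1)^k\kappa_-(x,x)f_-(x)\big].
$$

The operator $M$ maps onto $L^2[1,4]$ and has a bounded right inverse $M^+$. Its kernel is infinite-dimensional, because the two intervals overlap.

Since $K$ is compact, the range of $I+KM^+$ has finite codimension. There is thus a nonzero $f_0\in\ker M$ with $Kf_0=(I+KM^+)y$ for some $y$. Then $f=f_0-M^+y$ satisfies $(M+K)f=0$. Moreover $f\ne0$, since $f=0$ would give $y=-Mf=0$ and hence $f_0=0$.

For this $f$, the compactly supported function $q$ has vanishing $k$-th derivative, so $q=0$. In particular, $f$ has total mass zero. Its normalized positive and negative parts are two distinct laws of $\varepsilon_u$ that give the same law of $V_c$. They have compactly supported $L^2$ densities, so they are regular.

**Different laws of $V_u$.** If $u$ is a root, there is nothing more to prove. Otherwise let $k'\ge1$ be the number of its proper ancestors, and express $f$ in the coordinate $t=\Theta(n,0)$. The conditional density of $V_u$ has the form (11), with $k'$ in place of $k$ and the plus sign throughout.

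The $k'$-th derivative of the signed density of $V_u$ is then

$$
b(x)f(x)+\int_{t<x}\lambda(x,t)f(t)\,dt,
$$

with $b$ bounded away from zero and $\lambda$ bounded. A Volterra operator of the second kind is injective by Gronwall's inequality. Since $f\neq0$, the two laws of $V_u$ differ. ∎
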